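# Frugal inference in finite models through bin counts and subsamples, with sharp memory exponents for a tiny Gaussian cluster

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bin counts and subsamples are two standard ways of analysing a huge dataset with little memory. We prove that, in every finite statistical model $\Theta$, their combination can replace any other method. An algorithm making $q$ passes over $n$ independent records with $M$ bits of memory can be simulated in one pass, by counting records in adaptively chosen bins and subsampling within them. For any fixed $\varepsilon>0$, the simulation holds $O(qMn^{\varepsilon}\log(n|\Theta|))$ raw records and a short log. It reads polynomially more data, and computing time is not restricted.

We then find the memory and sample exponents for discovering a Gaussian cluster of proportion $\pi\to0$, lying at distance $\sqrt{2r\log(1/\pi)}$ from a large cluster in an unknown direction, with identity covariances. Suppose that the dimension satisfies $\log(1/\pi)\ll D\le\pi^{-o(1)}$ and that $\pi^{-o(1)}$ passes are allowed. Up to factors $\pi^{o(1)}$, every method then needs either $\pi^{-2}$ records, beyond which bin-marginal counts succeed, or enough memory for plain subsampling to succeed. This obstruction disappears when $D=o(\log(1/\pi))$.

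**Keywords:** Frugal learning, Imbalanced clustering, Binned data, Subsampling, Multi-pass streaming, Memory lower bounds

## 1 Introduction

Very large datasets are often collected in the hope of finding something rare in them, such as a few frauds or a few abnormal cells. When the analysis must run on a small machine, most of the data have to be forgotten as they are read. A random subsample preserves the geometry of the records, but it may contain no member of a small class. Bin counts take every record into account, but a full grid is too large in high dimension.

Antonazzo et al. (2023) proposed to keep only one histogram per variable. They established identifiability results for this *bin-marginal* summary under diagonal Gaussian mixtures, and found experimentally that it outperforms subsampling at equal memory. They also reported difficulties in higher dimension, and suggested bivariate grids, or hybrids of counts and raw data, as remedies. This leaves a basic question: for a given memory, how much better could some other summary be?

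Answering it requires lower bounds valid for all algorithms. Such bounds are known for parity learning and related problems (Raz 2016; Garg et al. 2018), including with a constant number of passes (Lyu et al. 2023). Garg et al. (2021) conjectured that one-pass learning of noisy parities needs either exponentially many examples or the memory of a whole sufficient sample. This was recently proved (arXiv:2612.49123; arXiv:2612.50783). Hidden-direction Gaussian problems are treated by Dudeja and Hsu (2024) and in arXiv:2612.42591.

For a rare class of proportion $\pi$, the closest results concern the needle problem (Lovett and Zhang 2023; Braverman et al. 2024) and mixtures with a sparse Gaussian mean (Garg et al. 2026). They bound the product of passes, memory and sample size from below by $\pi^{-2}$, up to logarithmic factors and factors depending on the dimension and the signal. They say nothing once this product is larger.

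Our first result identifies a universal family of summaries. In any finite model, and for any task, an algorithm with $q$ passes and $M$ bits can be simulated by a one-pass hybrid of counts and within-bin subsamples. The hybrid stores $qM$ records, up to an arbitrarily small power of the sample size and a factor logarithmic in the size of the model. It reads polynomially more data and may compute without limit. No assumption is made on the laws in the model. Steinhardt et al. (2016) showed that algorithms based on counts, or statistical queries, can be run in small memory. Our result is a converse, once subsamples are allowed as well.

Our second result concerns one tiny spherical Gaussian cluster, where we obtain the sample exponent too. We take the dimension large compared with $\log(1/\pi)$, and both the dimension and the number of passes subpolynomial in $1/\pi$. The better of bin-marginal counting and plain subsampling then has optimal exponents. In this regime, neither bivariate grids nor hybrids can improve them.

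The main step shows that a memory state can be appreciably correlated with only $O(qM)$ records, unless some count is informative. The likelihood of the state is then controlled by the likelihood of those few records. Several other ingredients are borrowed. Truncating large likelihoods follows Raz (2016), and expanding a streaming computation in time order is in the spirit of Forbes and Kelley (2018). The simulation uses halving (Littlestone 1988; Steinhardt et al. 2016) and tests against a reference law (Feldman 2017). The Gaussian application uses moment matching in a hidden direction (Diakonikolas et al. 2017, 2018).

Section 2 defines the algorithms under study. Section 3 presents the universality result and the lower bound behind it. Section 4 deals with imbalanced Gaussian mixtures, and Section 5 concludes. All proofs are in Appendix A.

## 2 Frugal algorithms

### 2.1 Algorithms with limited memory

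Let $X_1,\dots,X_n$ be i.i.d. records in a finite or Euclidean space $\mathcal X$. For positive integers $n,M,q$, an *$(n,M,q)$-algorithm* reads them $q$ times in the same order. Between two records it keeps only a state from a set of size $2^M$.

The new state is an arbitrary measurable function of the old state, the current record, its position, the pass number and a random string independent of the data. This string is not charged to the memory. The output is a function of the last state and of the string. Computation within an update is unrestricted.

We write $\mathcal A(P)$ for the law of the output when the records have law $P$, and $\mathrm{TV}$ for total variation distance. The definition covers histograms, subsamples and sketches. It also covers EM on the full dataset in finite precision, with one pass per iteration.

### 2.2 Hybrids of counts and subsamples

A *bin* is any measurable set $B\subset\mathcal X$. A *probe* of $B$ reads a prescribed number of fresh records, called its length. It returns the number of them falling in $B$, together with the first ones that do, up to a prescribed capacity.

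A *hybrid procedure* makes a sequence of probes in a single pass and keeps a log. Before a probe it may read a few *pilot records*. The bin is a function of the log, the rank of the probe and the pilot records. After the probe, the procedure may add an entry to the log, and it erases everything else. Its output is a randomized function of the final log. Raw records in the log count as stored records.

## 3 Universality of hybrid procedures

### 3.1 Simulation of an arbitrary algorithm

**Proposition 1 (Counts and subsamples are universal).** *For every $\varepsilon\in(0,1]$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let $\{P_\theta:\theta\in\Theta\}$ be any finite family of laws on a finite set, let $\mathcal A$ be any $(n,M,q)$-algorithm, and put $d=\lceil\log_2(2n|\Theta|)\rceil$. There is a one-pass hybrid procedure $\mathcal H$ which*

- *reads at most $Cd^4n^C$ records,*
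- *never holds more than $Cd\,qMn^{\varepsilon}$ raw records and $Cd^2$ further bits,*
- *satisfies $\mathrm{TV}(\mathcal H(P_\theta),\mathcal A(P_\theta))\le Cn^{-\varepsilon/2}$ for every $\theta\in\Theta$.*

The bounds do not depend on the size of $\mathcal X$. A parametric model stored in finite precision has small $d$. For example, $d=O(KD\log n)$ for $K$ diagonal Gaussian components in dimension $D$, with rounded records and $O(\log n)$ bits per parameter. Since the output law is reproduced, the statement applies equally to testing, estimation and the construction of clustering rules.

If a record occupies $w$ bits, the hybrid uses $O(wd\,qMn^\varepsilon+d^2)$ bits. Thus, when $w$ and $d$ are $n^{o(1)}$ and polynomially more data are available, $q$ passes with memory $M$ are no stronger than one pass with memory $qMn^{\varepsilon+o(1)}$.

### 3.2 Requirements for learning with limited memory

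Proposition 1 rests on a lower bound. For two laws and a bin, put
$$H_B^2(P,P')=\int_B\big(\sqrt{dP}-\sqrt{dP'}\big)^2 .$$
Given a reference law $Q$ and $\eta>0$, define the *discrepancy*
$$\rho_\theta(B)=|P_\theta(B)-Q(B)|+\big(H_B^2(P_\theta,Q)-\eta\,Q(B)\big)_+ .\tag{1}$$
The first term measures what the count of $B$ can reveal. The second measures what a subsample of about $1/\eta$ records from $B$ can reveal. A *rule* is a measurable choice of a bin from $p$ pilot records.

**Proposition 2 (Lower bound for all algorithms).** *For every $\varepsilon\in(0,1]$ there are constants $p,c,C_1$, depending only on $\varepsilon$, with the following property. Let $\nu$ be a prior on a family of laws $P_\theta\ll Q$, with jointly measurable densities bounded by some finite number. Let $\mathcal A$ be an $(n,M,q)$-algorithm with $q\le n$ and $qM\eta\le n^{-\varepsilon}$. Suppose that every rule satisfies*
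$$\int\mathbb E_{P_\theta}\,\rho_\theta\big(B(X_1,\dots,X_p)\big)\,d\nu(\theta)\le n^{-c}.\tag{2}$$
*Then*
$$\int\mathrm{TV}\big(\mathcal A(P_\theta),\mathcal A(Q)\big)\,d\nu(\theta)\le C_1n^{-\varepsilon/2}.$$

The bound on the densities serves only to ensure integrability. Its value plays no role.

### 3.3 Simulation algorithm

Take $p,c,C_1$ from Proposition 2 and set
$$\eta=\frac{n^{-\varepsilon}}{qM},\qquad\delta=n^{-c},\qquad\lambda=10^{-4},\qquad\tau=\frac{\lambda\delta}{3},\qquad\kappa=C_2d,$$
where $C_2$ is large in terms of $\varepsilon$. All probes have length $\lceil C_0\kappa/\delta^2\rceil$ and capacity $\lceil C_0\kappa/\eta\rceil$, where $C_0$ is a large absolute constant. Their resolution is described by
$$\omega_B(P,P')=\frac{|P(B)-P'(B)|}{\delta}+\frac{H_B^2(P,P')}{\eta P'(B)+\delta}.$$

The procedure maintains a set $V$ of candidate parameters. For $\theta'\in\Theta$, write
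$$V_B(\theta',x)=\{\theta\in V:\omega_B(P_\theta,P_{\theta'})\le x\}.$$
Let $\hat\theta\in\Theta$ maximize the likelihood of the result of a probe of $B$. The probe is *decisive* if $|V_B(\hat\theta,\lambda)|\le|V|/2$. A rule *exposes* $\theta$ if its bin satisfies $\rho_\theta(B)\ge\delta/2$ with $P_\theta$-probability at least $\delta/12$.

**Algorithm 1** Hybrid simulation of $\mathcal A$

1. Start with $V=\Theta$ and an empty log.
2. Repeat the applicable step below, making all choices in a fixed order.
   - **Splitting step.** If some bin $B$ satisfies $|V_B(\theta',64\lambda)|\le(1-\tau)|V|$ for all $\theta'$, probe it. If the probe is not decisive, replace $V$ by the union of those sets $V_B(\theta',\lambda)$ that contain more than half of $V$.
   - **Checking step.** If there is no such bin, let $Q$ be the average of the $P_\theta$ over $V$, and let
   $$U=\{\theta\in V:\mathrm{TV}(\mathcal A(P_\theta),\mathcal A(Q))>C_1n^{-\varepsilon/2}\}.$$
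   Choose at most $\lceil12d/\delta\rceil$ rules so that each element of $U$ is exposed by one of them. For each rule, make $\lceil12\kappa/\delta\rceil$ probes with fresh pilot records. If none is decisive, stop and output a draw from $\mathcal A(Q)$.
3. A decisive probe ends the current step. Log its rank, its pilot records and $\hat\theta$, and replace $V$ by $V_B(\hat\theta,\lambda)$. Stop with an arbitrary output if this set is empty.

Proposition 2 guarantees that the rules needed in the checking step exist. The set $V$ is never stored, because it can be recomputed from the log and the current rank.

## 4 Imbalanced Gaussian mixtures

### 4.1 Setting

Let $N\to\infty$, fix $r>0$, and put $\pi=1/N$ and $\Delta=\sqrt{2r\log N}$. For an unknown unit vector $u\in\mathbb R^D$, consider
$$P_u=(1-\pi)\,\mathcal N(0,I_D)+\pi\,\mathcal N(\Delta u,I_D),\qquad P_0=\mathcal N(0,I_D).$$
An algorithm *finds the cluster* if it tests $P_0$ against $P_u$ with vanishing errors, and returns a unit vector $\hat u$ with $|\hat u-u|\to0$ in $P_u$-probability, both uniformly in $u$. Define
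$$\beta(r)=\max_{1\le s\le2}\{s-rs(s-1)\}=\begin{cases}2-2r,&r\le1/3,\\ (1+r)^2/(4r),&1/3\le r\le1,\\ 1,&r\ge1.\end{cases}\tag{3}$$
Without memory constraints, the critical sample size is $N^{\beta(r)}$. This is the detection boundary of Ingster (1997) and Donoho and Jin (2004), written in terms of $\pi$; see Cai and Wu (2014) for its Hellinger form.

### 4.2 Bin-marginal counts or subsampling

**Proposition 3 (Memory and sample exponents).** *Fix $a,b,r>0$ and let $n=N^{b+o(1)}$. Assume that $D/\log N\to\infty$ and $D=N^{o(1)}$.*

1. *If $b>2$, the cluster can be found from bin-marginal counts with $O(\sqrt{\log N})$ cut points per axis, hence in one pass with $N^{o(1)}$ bits.*
2. *If $\min(a,b)>\beta(r)$, it can be found in one pass from a plain subsample occupying at most $N^a$ bits.*
3. *If $b<2$ and $\min(a,b)<\beta(r)$, every sequence of $(n,M,q)$-algorithms with $qM\le N^{a+o(1)}$ satisfies*
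$$\int\mathrm{TV}\big(\mathcal A(P_u),\mathcal A(P_0)\big)\,du\to0,$$
*where $du$ is the uniform law on the sphere.*

*In cases 1 and 2 with $r>1$, the output gives, with probability tending to one, a rule that labels a new record with error rate $o(\pi)$. In case 3, for uniform $u$, any rule built from the output has error rate at least $(1-o(1))\pi$ with probability tending to one.*

The error rate $\pi$ is that of assigning every record to the large class. For $q=N^{o(1)}$, the three cases settle all pairs $(a,b)$ outside the boundary lines. A product bound $qMn\gtrsim\pi^{-2}$ would exclude only $a+b<2$. Here, additional memory does not lower the sample exponent at all until it can hold a sufficient subsample. The exponent then drops from $2$ to $\beta(r)$.

Case 3 also applies to EM with $N^{o(1)}$ bits of working memory. If $b<2$, it cannot find the cluster in $N^{a}$ iterations, restarts included, for any fixed $a<\beta(r)$.

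### 4.3 Curse of dimensionality for all frugal methods

**Proposition 4 (Low dimension).** *If $D=o(\log N)$ and $n=N^{b+o(1)}$ with $b>\beta(r)$, the cluster can be found in one pass with $N^{o(1)}$ bits, using only counts of half-spaces.*

The transition therefore occurs at dimensions of order $\log(1/\pi)$. Below that order, counts are both frugal and statistically optimal in exponent. Above it, no summary is.

## 5 Conclusion

In finite models, hybrids of counts and raw records reproduce every multi-pass algorithm, storing about as many records as the product of its passes and its bits. For one tiny spherical cluster in the regime of Proposition 3, the two simplest summaries already attain the optimal exponents.

These results concern information rather than running time. Algorithm 1 and the analysis of the subsample use exhaustive search, and the bins of Proposition 1 may have any shape. The power of $n$ in its sample size is large, and we do not know how far it can be reduced. The boundary cases of Proposition 3 and the critical regime $D\asymp\log(1/\pi)$ remain open.

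## A Appendix

### Preliminary results

The first two results use the setting of Proposition 2, with $n$ large. Here $\mathbb E$ is expectation for records drawn from $Q$, and $\langle f\rangle=\int f\,d\nu$. Put
$$L=\frac{dP_\theta}{dQ},\qquad g=L-1,\qquad\gamma=\sqrt L-1,\qquad W=1+L .$$
A subscript $t$ means evaluation at $X_t$. A subscript $I\subset[n]=\{1,\dots,n\}$ means the product over $t\in I$. Each of $|g|$, $|\gamma|$, $\gamma^2$ and $\sqrt L|\gamma|$ is at most $W$, and $W_I=\sum_{J\subset I}L_J$.

Fix
$$k=\lceil5/\varepsilon\rceil,\quad j=\lceil(24k+44)/\varepsilon\rceil,\quad p=3k+2+2j,$$
$$A=n^{3k+5},\quad m=(2j+1)(3qM+1),\quad\delta=n^{-c}.$$
Implied constants depend only on $\varepsilon$. In particular $m\eta=O(n^{-\varepsilon})$. A quantity is *negligible* if it is $O(n^{c'}\sqrt\delta)$ with $c'$ depending on $\varepsilon$ but not on $c$. We choose $c$ last, so that all negligible quantities below are $O(n^{-j})$.

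For a bounded function $f\ge0$ of $\theta$, let $\Psi(f)=\sup_B\langle f\rho_\theta(B)\rangle$. The supremum can be restricted to a countable generating algebra, and $\Psi$ is monotone and sublinear. Assumption (2) says that $\mathbb E\Psi(L_{[p]})\le\delta$. By Jensen's inequality the same holds with fewer factors. Hence, for disjoint $I,J$ with $|I|+|J|\le p$,
$$\mathbb E\,\Psi(L_JW_I)\le2^p\delta.\tag{4}$$

For fixed functions $|\varphi|\le f$ of $\theta$ and one record $X$,
$$\mathbb E\,|\langle\varphi\,g(X)\rangle|\le2\Psi(f),\qquad\mathbb E\,\big\langle f\,(\gamma(X)^2-\eta)\big\rangle_+\le\Psi(f).\tag{5}$$
Both follow by taking for $B$ the set where the bracket is positive. The first also uses $\mathbb Eg(X)=0$. Telescoping with (4) and (5) gives
$$\mathbb E\,|\langle L_J\rangle-1|=O(\delta)\qquad(|J|\le p).\tag{6}$$

Finally, for $T\subset[n]$ define
$$\sigma_i(T)=\sum_{I\subset T,\,|I|=i}\gamma_I,\qquad R(T)=\sum_{i=0}^j\sigma_i(T).$$
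Thus $R(T)$ is the expansion to order $j$ of $\sqrt{L_T}=\prod_{t\in T}(1+\gamma_t)$.

**Proposition A.1 (Selected subsamples).** *Let $J\subset[n]$ be fixed, with $|J|\le3k+2$. Let $T\subset[n]\setminus J$ have at most $m$ elements and depend on the data in any way. Then*
$$\mathbb E\langle L_J\,\sigma_i(T)^2\rangle=O(n^{-\varepsilon i})\qquad(0\le i\le j).$$

*Proof* Fix $I,I'\subset[n]\setminus J$ of size $i$. In $\langle L_J\gamma_I\gamma_{I'}\rangle$, substitute $\gamma_t=(g_t-\gamma_t^2)/2$ for each $t\in I\triangle I'$, and expand.

Suppose a term contains a factor $g_t$. Its other factors do not involve $X_t$, and their product is bounded in absolute value by $L_JW_{(I\cup I')\setminus\{t\}}$. By (5) and (4), the term has expected absolute value $O(\delta)$.

The remaining term is at most $\langle L_J\gamma_{I\cup I'}^2\rangle$ in absolute value. Remove its factors $\gamma_t^2$ one at a time, using the second inequality in (5). We obtain
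$$\langle L_J\gamma_I\gamma_{I'}\rangle\le\eta^{|I\cup I'|}\langle L_J\rangle+\zeta_{I,I'},\qquad\zeta_{I,I'}\ge0,\quad\mathbb E\zeta_{I,I'}=O(\delta).$$
At most $(4m)^l$ pairs of subsets of $T$ have a union of size $l$. Sum the errors $\zeta_{I,I'}$ over all pairs in $[n]\setminus J$, and use $\mathbb E\langle L_J\rangle=1$. This gives the bound $\sum_{l=i}^{2i}(4m\eta)^l+O(n^{2j}\delta)=O(n^{-\varepsilon i})$. □

**Proposition A.2 (Control by a subsample).** *Let $Z$ be a function of the data with at most $2^{3qM}$ values. Let $\mathcal F_0\supset\dots\supset\mathcal F_n$ be $\sigma$-fields such that $Z,X_{t+1},\dots,X_n$ are $\mathcal F_t$-measurable. Let $F_t(\theta)\ge0$ be bounded and $\mathcal F_t$-measurable, with $F_0=1$. Assume:*

*(F1) $F_t\le\mathbb E[F_{t-1}L_t\mid\mathcal F_t]$;*

*(F2) $F_t\le A^3\,\mathbb E\big[\sum_{J\subset[t],\,|J|\le3k+1}L_J\mid\mathcal F_t\big]$;*

*(F3) on each event $\{Z=z\}$, $F_t$ coincides with a bounded function $F_t^z\ge0$ of $(\theta,X_1,\dots,X_t)$.*

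*Then, for each function $h=h(\theta,Z)$ with values in $[0,1]$, there is a random set $T$ with $|T|\le m$ such that*
$$\mathbb E\langle hF_n\rangle\le\mathbb E\langle hR(T)^2\rangle+O(n^{-5}).$$

*Proof* *Construction of $T$.* We proceed backwards from $t=n$, writing $T_t=T\cap(t,n]$. Put $t$ in $T$ if $|T_t|<m$ and there are sets $I,I'\subset T_t$, each of size at most $j$, such that
$$|\langle hF_{t-1}g_t\gamma_I\gamma_{I'}\rangle|>\delta^{-1/2}\,\Psi(F_{t-1}W_{I\cup I'}).\tag{7}$$
Choose one such pair, and call the elements of $I\cup I'$ the *witnesses* of $t$. The decision at $t$ is $\mathcal F_{t-1}$-measurable, so $T_t$ is $\mathcal F_t$-measurable.

*The event $|T|=m$ has negligible probability.* Fix $z$ and make the same construction with $h(\cdot,z)$ and $F^z$. This defines a set $T^z$, equal to $T$ on $\{Z=z\}$.

Suppose $|T^z|=m$. Repeatedly select the smallest remaining element of $T^z$, and delete it together with its witnesses. This yields $m_0=3qM+1$ indices $t_1<\dots<t_{m_0}$, none of which is a witness of another.

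Now fix such indices and their witness pairs; there are $(O(n^{2j+1}))^{m_0}$ choices. Condition on all the other records, and reveal $X_{t_1},\dots,X_{t_{m_0}}$ in this order. By (F3), when $X_{t_i}$ is about to be revealed, everything in the inequality (7) at $t_i$ is known except $g_{t_i}$. By (5) and Markov's inequality, that inequality has conditional probability at most $2\sqrt\delta$. Summing over the choices and over $z$,
$$\Pr(|T|=m)\le2^{3qM}\big(O(n^{2j+1})\sqrt\delta\big)^{3qM+1}.$$
This is negligible, since the bracket is at most $1/2$.

*One step in time.* Let $U_t=\mathbb E\langle hR(T_t)^2F_t\rangle$. We must bound $U_n-U_0$. Since $hR(T_t)^2$ is nonnegative and $\mathcal F_t$-measurable, (F1) gives
$$U_t-U_{t-1}\le\mathbb E\big\langle hF_{t-1}\big(R(T_t)^2L_t-R(T_{t-1})^2\big)\big\rangle.\tag{8}$$
We split the expectation into three cases. Below, $J$ ranges over the subsets of $[t-1]$ of size at most $3k+1$, and $I,I'$ over the subsets of $(t,n]$ of size at most $j$.

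(a) Suppose $t\notin T$ and $|T_t|<m$. The difference in (8) is $R(T_t)^2g_t$, and (7) fails for every pair in the expansion of the square. So this case contributes at most
$$\delta^{-1/2}\sum_{I,I'}\mathbb E\Psi(F_{t-1}W_{I\cup I'})\le\delta^{-1/2}A^3\sum_{I,I',J}\mathbb E\Psi(L_JW_{I\cup I'}).$$
Here we used (F2), the $\mathcal F_{t-1}$-measurability of $W_{I\cup I'}$ and Jensen's inequality. By (4), this is negligible.

(b) Suppose $|T_t|=m$. The difference is again $R(T_t)^2g_t$. By (F2) and the tower property, the contribution is at most
$$A^3\sum_{I,I',J}\mathbb E\big[\mathbf 1_{\{|T_t|=m\}}\langle L_JW_{\{t\}\cup I\cup I'}\rangle\big].$$
By (6), each expectation is $O(\Pr(|T|=m)+\delta)$. The sum is negligible.

(c) Suppose $t\in T$. Then $R(T_{t-1})=R(T_t)\sqrt{L_t}-\gamma_t\sigma_j(T_t)$. Hence the difference in (8) is at most $2W_t|R(T_t)\sigma_j(T_t)|$, which is $\mathcal F_{t-1}$-measurable. By (F2), the contribution is at most
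$$2A^3\sum_J\mathbb E\big\langle(L_J+L_{J\cup\{t\}})\,|R(T_t)\sigma_j(T_t)|\big\rangle.$$
Cauchy–Schwarz and Proposition A.1 bound this by $O(A^3n^{3k+1}n^{-\varepsilon j/2})=O(n^{-6})$.

Summing over $t$ completes the proof. □

The next result uses the notation of Section 3.3.

**Proposition A.3 (Accuracy of a probe).** *The function $\omega_B$ is convex in its first argument and at most $3/\delta$. For $x\le1$,*
$$\omega_B(P,P'')\le x\ \text{ and }\ \omega_B(P',P'')\le x\quad\Longrightarrow\quad\omega_B(P,P')\le8x.\tag{9}$$
*Under $P_\theta$, a probe gives $\omega_B(P_\theta,P_{\hat\theta})\le\lambda$ except with probability at most $3|\Theta|e^{-\kappa}$.*

*Proof* The first claims hold because $H_B^2$ is convex and at most $2$. For (9), use the triangle inequality on the first term of $\omega_B$. On the second, use $H_B^2(P,P')\le2H_B^2(P,P'')+2H_B^2(P',P'')$ and $\eta P''(B)+\delta\le2(\eta P'(B)+\delta)$.

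Now let $P=P_\theta$ and $P'=P_{\theta'}$ satisfy $\omega_B(P,P')>\lambda$. Under $P$, the probability that $\theta'$ is at least as likely as $\theta$ is bounded by the sum of the two errors of any randomized test between them. By a union bound over $\theta'$, it suffices to give a test with total error at most $3e^{-\kappa}$.

If $|P(B)-P'(B)|>\lambda\delta/2$, the count gives such a test, by Hoeffding's inequality.

Otherwise put $y=\eta P'(B)+\delta$. Then $H_B^2(P,P')>\lambda y/2$, and both laws give $B$ mass at most $y/\eta$. Take the first $s=\lceil4\kappa/(\lambda y)\rceil$ records, and replace those outside $B$ by a blank. The two resulting product laws have Hellinger affinity at most $(1-H_B^2/2)^s\le e^{-\kappa}$. This bounds the total error of the likelihood ratio test.

Under either law, the expected number of these records in $B$ is at most $8\kappa/(\lambda\eta)$. By Chernoff's bound, their number exceeds the capacity with probability at most $e^{-\kappa}$. Finally, given the result of the probe, the positions of the records in $B$ are uniformly distributed under either law, so a randomized test can generate them. □

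In the last result, $G$ is a standard normal variable, $\Lambda=\log N$, and
$$w(z)=e^{\Delta z-\Delta^2/2},\qquad w_0(z)=w(z)\,\mathbf 1\{z\le\Delta+\sqrt{2\Lambda}\}.$$

**Proposition A.4 (Moment matching).** *If $1\le k=o(\Lambda)$, there is a function $v$ with $\|v\|_\infty\le N^{o(1)}$ such that $\mathbb E[(w_0-v)(G)f(G)]=0$ for every polynomial $f$ of degree at most $k$.*

*Proof* Gaussian hypercontractivity (Janson 1997, Chapter 5) states that such polynomials satisfy $\|f\|_t\le(t-1)^{k/2}\|f\|_2$ for $t\ge2$. Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, it gives $\|f\|_2\le3^k\|f\|_1$. By Hölder's inequality,
$$|\mathbb E\,w_0(G)f(G)|\le\|w\|_{1+k/\Lambda}\|f\|_{1+\Lambda/k}\le e^{rk}(\Lambda/k)^{k/2}3^k\|f\|_1=N^{o(1)}\|f\|_1.$$
The Hahn–Banach theorem extends this functional to $L^1$ with the same norm. The extension is represented by the required $v\in L^\infty$. □

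### Proofs of main text propositions

**Proposition 2** Small $n$ are covered by increasing $C_1$. By conditioning on the random string, we may assume that $\mathcal A$ is deterministic.

Let $S^i_t$ be the state in pass $i$ after record $t$, so that $S_0^{i+1}=S_n^i$. For $0\le i\le q$, the vector $Y^i_t=(S^1_t,\dots,S^i_t)$ is a function of $Y^i_{t-1}$ and $X_t$. We call this one-pass recursion the *$i$-th automaton*. The automaton with $i=0$ has a single state.

*Truncated likelihoods.* Start one of these automata at time $s$ from a fixed state, and let $Y_t$ be its state at time $t$. Put $a_s=1$ and, for $t>s$,
$$\Gamma_t=\mathbb E\Big[\sum_{J\subset(s,t],\,|J|\le k}L_J\,\Big|\,Y_t\Big],\qquad\bar a_t=\mathbb E[a_{t-1}L_t\mid Y_t],\qquad a_t=\bar a_t\mathbf 1\{\bar a_t\le A\Gamma_t\}.$$
These are functions of $(\theta,Y_t)$, set to zero on states of probability zero. The run *overflows at $t$* if $\bar a_t>A\Gamma_t$.

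The record $X_t$ is independent of the past, and $Y_t$ is a function of $(Y_{t-1},X_t)$. By induction,
$$a_t=\mathbb E\big[L_{(s,t]}\mathbf 1\{\text{no overflow in }(s,t]\}\mid Y_t\big].\tag{10}$$
The same formula holds for $\bar a_t$, with overflows excluded only in $(s,t)$. Also $a_t\le A\Gamma_t$. Applying this at time $t-1$ gives
$$\bar a_t\le A\,\mathbb E\Big[\sum_{J\subset(s,t],\,|J|\le k+1}L_J\,\Big|\,Y_t\Big].\tag{11}$$

*Alarms.* For $1\le i\le q$ and $0\le s<t\le n$, say that *alarm $(i,s,t)$ rings* if the $i$-th automaton, started at time $s$ from the actual state $Y_s^i$, overflows at $t$. A ringing alarm is *first* if $(i,t)$ is lexicographically minimal among ringing alarms. We claim that
$$\big\langle P_\theta^{\otimes n}\big((i,s,t)\text{ is first}\big)\big\rangle=O(n^{-5}).\tag{12}$$

Let $Z=(Y_0^i,Y_s^i,Y_t^i)$. Note that $Y_0^i$ determines $Y_n^{i-1}$. For each attainable value of $Z$, the event that it occurs is the intersection of three events:

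- on $(0,s]$, the $i$-th automaton leads from the given $Y_0^i$ to the given $Y_s^i$;
- on $(s,t]$, it leads from the given $Y_s^i$ to the given $Y_t^i$;
- on $(t,n]$, the $(i-1)$-th automaton leads from the given $Y_t^{i-1}$ to the given $Y_n^{i-1}$.

These conditions are clearly necessary, and they are sufficient by induction on the pass number. They concern disjoint blocks of records, so the three blocks are independent given $Z$.

Mark the quantities of these three runs with one, two and three primes. If $(i,s,t)$ is first, their only overflow is that of the second run at $t$. This includes the case $i=1$, since the one-state automaton never overflows. With $h=\mathbf 1\{\bar a''_t>A\Gamma''_t\}$, formula (10) gives
$$P_\theta^{\otimes n}\big((i,s,t)\text{ is first}\big)\le\mathbb E\big[h\,a'_s\,\bar a''_t\,a'''_n\big].$$

We apply Proposition A.2 to
$$F_l=\begin{cases}a'_l,&l\le s,\\ a'_s\,a''_l,&s<l<t,\\ a'_s\,\bar a''_t\,a'''_l,&l\ge t.\end{cases}$$
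Let $\mathcal F_l$ be generated by $Z$, the records after $l$, and the current state, which is $Y_l^i$ for $l\le t$ and $Y_l^{i-1}$ for $l>t$. These $\sigma$-fields decrease.

Given $\mathcal F_l$, the completed blocks and the part of the current block up to $l$ are independent. Each is conditioned only on its run reaching the given end state. Thus $\mathbb E[F_{l-1}L_l\mid\mathcal F_l]$ is the product of the completed factors and the current $\bar a_l$, which proves (F1). The same independence, with $a\le A\Gamma$ and (11), proves (F2). For a fixed value of $Z$, the completed factors depend only on $\theta$, and the current factor depends only on $\theta$ and the records up to $l$. This proves (F3).

Hence the left side of (12) is at most $\mathbb E\langle hR(T)^2\rangle+O(n^{-5})$. Split $R(T)$ into its terms of order at most $k$ and the rest. By Proposition A.1, the rest has mean square $O(n^{-\varepsilon k})=O(n^{-5})$. By Cauchy–Schwarz and $\gamma_I^2\le W_I$,
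$$\Big(\sum_{l\le k}\sigma_l(T)\Big)^2\le O(n^{2k})\sum_{J\subset[n],\,|J|\le k}L_J\le O(n^{2k})\,\Sigma_{\rm in}\Sigma_{\rm out}.$$
Here $\Sigma_{\rm in}$ and $\Sigma_{\rm out}$ are the sums of $L_J$ over the sets of size at most $k$ lying, respectively, inside and outside $(s,t]$.

Condition on $Z$ and on the records outside $(s,t]$. Then $\Sigma_{\rm in}$ has mean $\Gamma_t''$, and $L_{(s,t]}$ has mean at least $\bar a_t''$. By the definition of $h$,
$$\mathbb E\langle h\Sigma_{\rm in}\Sigma_{\rm out}\rangle=\mathbb E\langle h\Gamma''_t\Sigma_{\rm out}\rangle\le A^{-1}\mathbb E\langle L_{(s,t]}\Sigma_{\rm out}\rangle=O(n^k/A).$$
Since $A=n^{3k+5}$, this proves (12). There are at most $n^3$ alarms, so the average probability that some alarm rings is $O(n^{-2})$.

*The final state.* Now take $Z=(Y_0^q,Y_n^q)$, and let $F_l=a_l$ for the $q$-th automaton started from $Y_0^q$. Conditions (F1)–(F3) hold as above, with a single block. Let $h(\theta,Z)$ indicate that the final state is more probable under $P_\theta$ than under $Q$. By (10) and Proposition A.2,
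$$\big\langle\mathrm{TV}(\mathcal A(P_\theta),\mathcal A(Q))\big\rangle\le\mathbb E\langle hF_n\rangle-\mathbb E\langle h\rangle+O(n^{-2})\le\mathbb E\langle|R(T)^2-1|\rangle+O(n^{-2}).$$
Proposition A.1 gives $\mathbb E\langle(R(T)-1)^2\rangle=O(n^{-\varepsilon})$. So the right side is $O(n^{-\varepsilon/2})$. □

**Proposition 1** If $qMn^\varepsilon\ge n$, keep $n$ records from the bin $\mathcal X$ and run $\mathcal A$ on them. Otherwise $q\le n$, and we use Algorithm 1.

*The rules exist.* In a checking step, $P_\theta\ll Q$ for all $\theta\in V$. The conclusion of Proposition 2 fails for the uniform prior on any nonempty $U'\subset U$. Hence some rule has average discrepancy greater than $\delta$ on $U'$. Since $\rho\le3$, the event $\rho\ge\delta/2$ has average probability at least $\delta/6$. So this rule exposes at least a fraction $\delta/12$ of $U'$. Removing the exposed parameters and repeating exhausts $U$ with at most $\lceil12d/\delta\rceil$ rules.

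*Resources.* There are at most $d$ decisive probes. In a non-decisive splitting step, the sets in the union pairwise intersect. Fix one of them, centred at $\theta_0$. If $\theta$ belongs to another, take $\theta''$ in both. By (9), $\omega_B(P_\theta,P_{\theta''})$ and $\omega_B(P_{\theta_0},P_{\theta''})$ are at most $8\lambda$, so $\omega_B(P_\theta,P_{\theta_0})\le64\lambda$. The union thus has size at most $(1-\tau)|V|$, and there are at most $d/\tau$ such steps.

In total there are $O(d^3\delta^{-2})$ probes, each of length $O(d\delta^{-2})$ and capacity $O(d\,qMn^\varepsilon)$. Each log entry has at most $p$ records and $O(d)$ bits. A non-decisive probe leads to an update that does not depend on its result, so the log and the current rank determine $V$ and the next rule or bin. This gives the stated bounds.

*Correctness.* Let $\theta$ be the true parameter. For $C_2$ large, Proposition A.3 and a union bound show that, with probability at least $1-1/n$:

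- every probe satisfies $\omega_B(P_\theta,P_{\hat\theta})\le\lambda$;
- every checking step with $\theta\in U$ that runs to its end tries a bin with $\rho_\theta(B)\ge\delta/2$.

On this event, $\theta$ stays in $V$. Consider a non-decisive probe of a bin $B$ in a checking step. Since no splitting step was possible, some set $V_B(\theta',64\lambda)$ contains more than $(1-\tau)|V|$ parameters. By convexity,
$$\omega_B(Q,P_{\theta'})\le64\lambda+3\tau/\delta=65\lambda.$$
This set meets $V_B(\hat\theta,\lambda)$, say at $\theta''$. Three uses of (9) give
$$\omega_B(Q,P_{\theta''})\le520\lambda,\qquad\omega_B(P_\theta,P_{\theta''})\le8\lambda,\qquad\omega_B(P_\theta,Q)\le4160\lambda<\tfrac12.$$
The last inequality implies $\rho_\theta(B)<\delta/2$.

All probes in the final checking step are non-decisive, so $\theta\notin U$ at that step. The output law is therefore within $C_1n^{-\varepsilon/2}+1/n$ of $\mathcal A(P_\theta)$. □

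**Propositions 3 and 4** Let $s$ attain the maximum in (3), and let $\bar\Phi$ be the standard normal tail function.

*Bin-marginal counts.* Use as cut points the integers $t$ with $|t|\le\Delta+1$. On axis $i$, the mass above $t$ is $(1-\pi)\bar\Phi(t)+\pi\bar\Phi(t-\Delta u_i)$. If $b>2$, Hoeffding's inequality shows that the counts estimate all the numbers $\bar\Phi(t-\Delta u_i)$ within $N^{-(b-2)/4}$, with probability tending to one.

Some cut point is within $1/2$ of $\Delta u_i$, and $\bar\Phi$ is monotone with slope bounded away from zero on $[-1,1]$. So any mean compatible with these estimates is within $O(N^{-(b-2)/4})$ of $\Delta u_i$. Since $D=N^{o(1)}$, the vector $\Delta u$ is estimated with error $o(1)$. The same holds under $P_0$, with $u=0$. This proves case 1.

*Subsampling and low dimension.* Put $\alpha_0=(1-\pi)\bar\Phi(s\Delta)$ and $\alpha_1=\pi\bar\Phi((s-1)\Delta)$. Then
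$$\alpha_0=N^{-rs^2+o(1)},\qquad\alpha_1=N^{-1-r(s-1)^2+o(1)},\qquad\frac{\alpha_1^2}{\alpha_0+\alpha_1}=N^{-\beta(r)+o(1)}.$$
The last identity follows by substituting $s=2$, $(1+r)/(2r)$ or $1$ in the three ranges of (3).

For a unit vector $y$, the half-space $B_y=\{x:y\cdot x>s\Delta\}$ has mass
$$P_u(B_y)=\alpha_0+\pi\bar\Phi\big((s-u\cdot y)\Delta\big).$$
Take a net of the sphere with mesh $\mu\to0$, $\mu\ge1/\log N$, and at most $(3/\mu)^D$ points. At a net point nearest to $u$, the excess over $\alpha_0$ is at least
$$\alpha_2=\pi\bar\Phi\big((s-1+\mu^2/2)\Delta\big)=\alpha_1N^{-o(1)}.$$
If $u\cdot y\le1-\xi$ for a fixed $\xi\in(0,1]$, or under $P_0$, the excess is at most $\alpha_1N^{-r\xi^2}=o(\alpha_2)$.

Use $\lceil N^{b'}\rceil$ records, with $b'>\beta(r)$. By Bernstein's inequality, each empirical frequency is within $\alpha_2/4$ of its mean, except with probability $\exp(-N^{b'-\beta(r)-o(1)})$. The net has $\exp(N^{o(1)})$ points, so a union bound applies. Comparing the largest frequency with $\alpha_0+\alpha_2/2$ gives the test, and its maximizer gives $\hat u$.

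For Proposition 4, take $b'<b$, let $\mu\to0$ so slowly that the net has $N^{o(1)}$ points, and store the counts.

For case 2, take $b'<\min(a,b)$ and store the records, with coordinates clipped to $[-N,N]$ and rounded to precision $N^{-6}$. This takes $N^{b'+o(1)}$ bits. It changes each half-space probability by $O(N^{-5})=o(\alpha_2)$, so the argument still applies.

*Case 3 when $b<\beta(r)$.* For $x\ge0$ and $|y|\le1$,
$$\big(\sqrt{1+x-y}-1\big)^2\le2\min(x,x^2)+2y^2\le2x^s+2y^2.\tag{13}$$
For $0\le\xi<1/4$, a Gaussian integral gives
$$\mathbb E\big[(\pi w(G))^se^{\xi G^2}\big]=(1-2\xi)^{-1/2}N^{-s-rs+rs^2/(1-2\xi)}.\tag{14}$$
At $\xi=0$ the exponent is $-\beta(r)$. The density of $P_u$ with respect to $P_0$ is $1+\pi w(u\cdot x)-\pi$. So their squared Hellinger distance is $O(N^{-\beta(r)})$. If $b<\beta(r)$, even the complete datasets have vanishing total variation distance.

*Case 3 when $a<\beta(r)$ and $b<2$.* Let $k$ now be the least even integer exceeding $\Lambda/\sqrt{\log(D/\Lambda)}$. Then $k=o(\Lambda)$, and
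$$(k/D)^{k/2}\le\exp\big(-\tfrac12\Lambda\sqrt{\log(D/\Lambda)}\big)$$
is smaller than every fixed negative power of $N$. Take $v$ from Proposition A.4, and let $\tilde P_u$ have density $\tilde L(u\cdot x)$ with respect to $Q=P_0$, where
$$\tilde L=1+\pi(w_0-v).$$
This is a probability density, and $1/2\le\tilde L\le N^{O(1)}$.

Compare $1+\pi(w-1)$ first with $1+\pi(w_0-1)$, and then the latter with $\tilde L$. The squared Hellinger distances are at most $\pi\bar\Phi(\sqrt{2\Lambda})\le\pi^2$ and $\pi^2(1+\|v\|_\infty)^2$. Hence $P_u$ and $\tilde P_u$ are at squared Hellinger distance at most $N^{-2+o(1)}$. Since $b<2$, it suffices to prove the result for $\tilde P_u$.

Choose $a<a_1<a_2<\beta(r)$ and put $\eta=N^{-a_1}$. Pad the dataset with ignored records, so that $n=\lceil N^2\rceil$. For large $N$ we have $q\le n$ and $qM\eta\le n^{-\varepsilon}$, with $\varepsilon=(a_1-a)/3$.

It remains to check (2) for the laws $\tilde P_u$ and the uniform prior. Since $\Psi(L_{[p]})\le\|\tilde L\|_\infty^p\Psi(1)$, it suffices to show that $\Psi(1)$ is smaller than every fixed negative power of $N$. We treat the two terms of (1) in turn.

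For the count term, expand $\tilde L-1$ in orthonormal Hermite polynomials, with coefficients $c_i$. These vanish for $i\le k$, so
$$|\mathbb E\,g_u(X)g_{u'}(X)|=\Big|\sum_{i>k}c_i^2(u\cdot u')^i\Big|\le N^{O(1)}(u\cdot u')^k .$$
The spherical average of $(u\cdot u')^k$ is at most $(k/D)^{k/2}$. For any bin $B$, let $\varphi(u)$ be the sign of $\tilde P_u(B)-Q(B)$. Then
$$\big\langle|\tilde P_u(B)-Q(B)|\big\rangle\le\big(\mathbb E\langle\varphi\,g(X)\rangle^2\big)^{1/2}\le N^{O(1)}(k/D)^{k/4},$$
as required.

For the subsample term, regard $\gamma=\sqrt{\tilde L}-1$ as a function on $\mathbb R$. By (13) and (14), there is a fixed $\xi\in(0,1/4)$ such that $\mathbb E[\gamma(G)^2e^{\xi G^2}]\le N^{-a_2}$ for large $N$.

Fix an integer $l\ge1$; constants may now depend on $l$ and $\xi$. By Bernstein's inequality, the Gram matrix $\Sigma=(X_i\cdot X_{i'}/D)_{i,i'\le l}$ has all eigenvalues in $[1-\xi,1+\xi]$, except with probability $O(e^{-c_0D})$ for some $c_0>0$.

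Given the records, the vector $(u\cdot X_i)_{i\le l}$ has the law of $\Sigma^{1/2}y$, where $y=\sqrt D(u_1,\dots,u_l)$. For large $D$, the density of $y$ is
$$O(1)\,(1-|y|^2/D)_+^{(D-l-2)/2}\le O(1)\,e^{-(1-\xi)|y|^2/2}.$$
When the eigenvalue bounds hold, $\Sigma^{1/2}y$ therefore has density $O(e^{-(1-2\xi)|z|^2/2})$ at $z$, and so $\langle\gamma_{[l]}^2\rangle=O(N^{-a_2l})$. Integrating over $X_1,\dots,X_l\in B$ gives
$$\big\langle H_B^2(\tilde P_u,Q)^l\big\rangle\le O\big(Q(B)^lN^{-a_2l}\big)+N^{O(l)}e^{-c_0D}.$$
For any fixed $c_1>0$, apply Markov's inequality at the level $\eta Q(B)+N^{-c_1}$, and use $H_B^2\le2$. Uniformly in $B$,
$$\big\langle(H_B^2(\tilde P_u,Q)-\eta Q(B))_+\big\rangle\le N^{-c_1}+O\big(N^{-(a_2-a_1)l}\big)+N^{O(l)+c_1l}e^{-c_0D}.$$
Since $c_1$ and $l$ are arbitrary and $D/\log N\to\infty$, this is also smaller than every fixed negative power of $N$. Proposition 2 now proves case 3.

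*Labelling a new record.* In cases 1 and 2 with $r>1$, assign $x$ to the small class when $\hat u\cdot x>\sqrt{(1+r)\Lambda}$. A record of the large class is mislabelled with probability at most $N^{-(1+r)/2}=o(\pi)$. A record of the small class is mislabelled with probability $o(1)$, because $2r>1+r$ and $\hat u\cdot u\to1$.

In case 3, up to an event of vanishing probability, we may take the region $B$ assigned to the small class to be independent of $u$. If $P_0(B)>2/N$, the error rate is at least $\pi$. Otherwise, Cauchy–Schwarz gives
$$\int\mathcal N(\Delta u,I_D)(B)\,du\le\Big(\frac2N\iint e^{\Delta^2u\cdot u'}du\,du'\Big)^{1/2}\le\Big(\frac2N\,e^{\Delta^4/(2D)}\Big)^{1/2}\to0,$$
since $\Delta^4/D=o(\log N)$. Almost all of the small class is then missed. □
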